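\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\eps}{\varepsilon}

\title{Approximate Consensus in Highly Dynamic Networks:\\
Faster than the Amortized Midpoint Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate consensus is solvable in a dynamic network model exactly when all its
communication graphs are rooted. For $n\ge3$ processes in synchronous rounds, the fastest
known algorithm for these models spends $n-1$ rounds per bit of precision, and the best known
lower bound is $n-2$ rounds per bit. We prove that neither bound is tight, for any $n\ge 3$.
We give a deterministic full-information algorithm, for processes that have identifiers and
know $n$, that decides in $\log_{\lambda}\frac1\eps+O(n)$ rounds, where $\lambda>1$ satisfies
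$\lambda^{n-1}=\lambda+1$. As $\eps\to0$, this is less than $n-\frac32$ rounds per bit.
Conversely, if all rooted graphs may occur, every deterministic algorithm needs $n-2+c_n$
rounds per bit as $\eps\to0$, where $c_n>0$ and $c_n\to\frac19$.

We also show that suitable averaging algorithms, which are anonymous and keep a single value,
avoid exponential time. One whose weights depend on the received values and on the round
number, but not on $n$, reaches precision $\eps$ in $O(n\log\frac n\eps)$ rounds. One whose
weights depend on the received values and on $n$, but not on the round number, reaches it in
$O(n^3\log\frac1\eps)$ rounds. Both results extend to message delays bounded by $\Delta$,
with $n\Delta$ in place of $n$.
\end{abstract}

\section{Introduction}

Clocks that must be synchronized, sensors that fuse their measurements, and vehicles that
align their headings do not need to agree exactly. It is enough that they decide on values
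within a prescribed distance $\eps$ of each other. This task, \emph{approximate consensus},
remains solvable in networks that change far too quickly for exact consensus.

Charron-Bost, F\"ugger, and Nowak~\cite{CFN15} identified these networks: the problem is
solvable if and only if every communication graph that may occur has a rooted spanning tree.
In that case, they showed, plain averaging solves it in $O(n^{n+1}\log\frac1\eps)$ rounds.
Later work located the optimal time between $n-2$ and $n-1$ rounds per bit of
precision~\cite{CFN16,FNS21}. It is natural to expect one of these two integers to be the
answer. The purpose of this paper is to show that the answer lies strictly between them, and
to show how close to it averaging algorithms can come.

\subsection{Dynamic networks}

A fixed set of $n$ processes communicates in rounds. In each round an adversary picks a
directed graph from a given set, the \emph{network model}, and messages travel along its
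links. The model is \emph{coordinated} if each of its graphs has a root, that is, a node from
which all nodes are reachable. The graphs of different rounds need not be related in any way.

We consider two classes of deterministic algorithms. General algorithms may use identifiers,
the value of $n$, and messages of any size; they measure what the flow of information alone
permits. In an \emph{averaging algorithm}, a process holds one real value, broadcasts it, and
replaces it by a weighted average of the values it receives.

\subsection{Contribution}

Let $T_n(\eps)$ be the least number of synchronous rounds in which a general algorithm
achieves $\eps$-consensus in the model of all rooted graphs on $n$ processes. This model
contains every coordinated model. By the number of \emph{rounds per bit} in a bound on
$T_n(\eps)$ we mean the coefficient of $\log_2\frac1\eps$.

(i) Our main result, Theorem~\ref{thm:upper}, is that for all $n\ge3$,
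\[
T_n(\eps)\le\Big\lceil\log_{\lambda_n}\frac1\eps\Big\rceil+n-2,
\qquad\text{where }\lambda_n>1\text{ and }\lambda_n^{\,n-1}=\lambda_n+1 .
\]
This is less than $n-\frac32$ rounds per bit. For three processes, $\lambda_3$ is the golden
ratio. The algorithm never decides later than the amortized midpoint algorithm
of~\cite{CFN16}, and it decides earlier for all sufficiently small $\eps$. It uses
identifiers and full-information messages, which the amortized midpoint algorithm does not.

(ii) We prove that $T_n(\eps)\ge(n-2+c_n)\log_2\frac1{6\eps}$ for all $n\ge3$, with explicit
constants $c_n>0$ that tend to $\frac19$ (Theorem~\ref{thm:lower}). The bounds on the number
of rounds per bit thus change as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $n=3$ & $n=4$ & $n\to\infty$\\ \hline
known~\cite{CFN16,FNS21} & $[1,\,2]$ & $[2,\,3]$ & $[n-2,\;n-1]$\\
this paper & $[1.26,\,1.45]$ & $[2.09,\,2.47]$ & $[n-\frac{17}9-o(1),\;n-\frac32]$
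\end{tabular}
\end{center}
The leading term $n$ was already known to be optimal. We do not determine the exact value.

(iii) We give an averaging algorithm that reaches precision $\eps$ in
$O(n\log\frac n\eps)$ rounds in every coordinated model (Theorem~\ref{thm:clock}). Its
update rule uses only the received values and the round number; a bound on $n$ is needed
only to know when to decide. For $\eps\le1/n$, this time is within a constant factor of
$T_n(\eps)$. If the rule may depend on $n$, the round number can be dispensed with, at the
price of $O(n^3\log\frac1\eps)$ rounds (Theorem~\ref{thm:noclock}).

(iv) Both averaging results hold for message delays bounded by $\Delta$, with $n\Delta$ in
place of $n$ (Corollary~\ref{cor:delay}).

\subsection{Related work}

The convergence of averaging in time-varying rooted graphs goes back to Cao, Morse, and
Anderson~\cite{CMA08}. The analysis in~\cite{CFN15} rests on the fact that after $n-1$
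rooted rounds any two processes have heard from a common process. The amortized midpoint
algorithm~\cite{CFN16} exploits this fact directly. It floods the least and the greatest
value for $n-1$ rounds, moves to their midpoint, and decides after
$(n-1)\lceil\log_2\frac1\eps\rceil$ rounds. F\"ugger, Nowak, and Schwarz~\cite{FNS21} proved
the lower bound of $n-2$ rounds per bit and settled the case $n=2$. To our knowledge these
are the best previous bounds. Subsequent work has treated vector
inputs~\cite{FN18,AMS26} and models that are not coordinated~\cite{FN26}.

Several of our tools are borrowed. Chains of indistinguishable executions were used for
approximate agreement by Fekete~\cite{Fek90}, and the relation between decision time and
distances among views appears in the work of Hoest and Shavit~\cite{HS06} on shared memory.
Lemma~\ref{lem:count} is the counting argument of~\cite{CFN15}, applied to chains. The growth
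steps in our lower bound play the role of the path-like graphs of~\cite{FNS21}. The new
ingredients are Lemma~\ref{lem:fork}, the induction in Proposition~\ref{prop:chain}, and an
adversary that keeps two processes uninformed and moves the root between them.

For averaging algorithms, the previous bounds we know of that hold in all coordinated models
are exponential in $n$, and equal weights do require exponential time~\cite{OT13,CFN15}.
Polynomial bounds were known under further assumptions, such as bidirectional
links~\cite{OT11}. Like the midpoint rule of~\cite{CFN16}, our rules are driven by the two
extreme received values. The first of them also uses the standard device of guessing an
unknown parameter by powers of two.

\section{Approximate consensus, views, and averaging algorithms}

We use the model of~\cite{CFN15}. The set of processes is $[n]=\{1,\dots,n\}$, with $n\ge2$.
A \emph{communication graph} is a directed graph on $[n]$ with all self-loops. In round $t$,
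process $p$ receives a message from each of its incoming neighbors in the graph $G(t)$ of
that round; we say that $p$ \emph{hears} them. A process that hears only itself is
\emph{deaf}. Time $t$ is the end of round $t$.

A set of processes is \emph{closed} in a graph if its members hear only members of the set.
A model is \emph{$K$-nonsplit} if in any $K$ consecutive rounds, for any two processes $p$
and $q$, some process has a path to $p$ and a path to $q$, each using one link per round.

\begin{prop}[\cite{CFN15}]\label{prop:basic}
Every nonempty closed set of a graph contains all its roots. In particular, any two nonempty
closed sets of a rooted graph intersect. Every coordinated model with $n$ processes is
$(n-1)$-nonsplit.
\end{prop}

\subsection{Approximate consensus and views}

Each process $p$ starts with a value $x_p(0)\in[0,1]$. For $0<\eps<1$, an algorithm
\emph{achieves $\eps$-consensus in $T$ rounds} if, in every execution, all processes decide
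by round $T$, all decisions lie between the least and the greatest initial value
(\emph{Validity}), and any two decisions differ by at most $\eps$
(\emph{$\eps$-Agreement}). We write $\delta(x)=\max_px_p-\min_px_p$.

The \emph{view} of $p$ at time $0$ is the pair $(p,x_p(0))$. Its view at time $t\ge1$
consists of $p$ and the views at time $t-1$ of the processes it hears in round $t$. In any
deterministic algorithm, the state of a process is a function of its view. Conversely,
processes with identifiers can compute their views by forwarding all they know. We therefore
identify an execution with its initial values and its sequence of graphs.

\subsection{Averaging algorithms}

In an averaging algorithm, $x_p(k)$ is a convex combination, with positive and locally
computed weights, of the values $x_q(k-1)$ that $p$ receives in round $k$. The algorithm has
\emph{parameter} $\varrho$ if all these weights are at least $\varrho$. We allow the weights
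to depend on the received values. The \emph{hull} at time $k$ is the interval
$[\min_px_p(k),\max_px_p(k)]$. Successive hulls are nested, so Validity always holds.

\section{A faster algorithm for coordinated network models}\label{sec:upper}

In this section and the next, $n\ge3$ and $N=n-2$. Define
\begin{equation}\label{eq:F}
F_s=1\quad(0\le s\le N),\qquad F_s=F_{s-N}+F_{s-N-1}\quad(s>N).
\end{equation}
This sequence is nondecreasing, and for $n=3$ it is the Fibonacci sequence. We show that
precision $1/F_T$ can be reached in $T$ rounds. The only obstacle would be a short chain of
indistinguishable executions leading from the inputs $0$ to the inputs $1$, so we first prove
that all such chains are long.

\subsection{Chains of executions}

Fix $T\ge0$. Let $E_0,\dots,E_m$ be executions of $T$ rounds with rooted graphs, and let
$G_e(t)$ be the graph of round $t$ in $E_e$. For $1\le j\le m$, let $S_j(t)$ be the set of
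processes that have the same view at time $t$ in $E_{j-1}$ and in $E_j$. Because of the
self-loops, $S_j(t)\subseteq S_j(t-1)$. The sequence is a \emph{chain} if no $S_j(T)$ is
empty. We fix a chain; all times below lie in $\{0,\dots,T\}$.

For an interval of integers $J=[i,j]\subseteq[1,m]$, put
\[
S_J(t)=S_i(t)\cap\dots\cap S_j(t)\qquad\text{and}\qquad |J|=j-i .
\]
Thus lengths add up for intervals that share an endpoint. We call $J$ \emph{separating} at
time $t$ if $S_J(t)=\emptyset$. A separating interval has length at least $1$, and it remains
separating at all later times.

\begin{lem}\label{lem:closed}
If $J=[i,j]$ and $S_J(t)=S_J(t-1)$, then this set is closed in $G_e(t)$ for
$i-1\le e\le j$.
\end{lem}

\begin{proof}
A process in $S_J(t)$ has the same view at time $t$ in $E_{i-1},\dots,E_j$. Hence it hears
the same processes in round $t$ of all these executions, and each of those has the same view
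at time $t-1$ in all of them. So it hears only members of $S_J(t-1)$.
\end{proof}

A \emph{cut} of $J=[i,j]$ is an index $e$ with $i\le e<j$. Its \emph{size} at time $t$ is
\[
\sigma_e(t)=|S_{[i,e]}(t)|+|S_{[e+1,j]}(t)| .
\]
The cut is \emph{live} at time $t$ if both of these sets are nonempty. It is \emph{tight} at
time $t$ if it is live and the two sets partition $[n]$.

\begin{lem}\label{lem:count}
Let $J$ be separating at time $t$, and let $e$ be a cut of $J$ that is live at time
$t'\ge t$. Then $\sigma_e(t')+(t'-t)\le n$. If equality holds, then $e$ is tight at time $t$.
\end{lem}

\begin{proof}
From time $t$ to time $t'$, the sets $S_{[i,e]}$ and $S_{[e+1,j]}$ are nonempty and disjoint.
For $t<s\le t'$ they cannot both be closed in $G_e(s)$, by Proposition~\ref{prop:basic}. By
Lemma~\ref{lem:closed}, one of them shrinks in round $s$. Hence
$\sigma_e(t')+(t'-t)\le\sigma_e(t)\le n$.
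\end{proof}

For an interval $J=[i,j]$ that is separating at time $t$, let $a(t)$ be the least $y\in J$
such that $[i,y]$ is separating at time $t$, and let $b(t)$ be the greatest $y\in J$ such
that $[y,j]$ is. Then $i<a(t)$ and $b(t)<j$. We say that $J$ is \emph{divided} at time $t$ if
$a(t)\le b(t)$. From the definitions,
\begin{equation}\label{eq:live}
\text{if $J$ is not divided at time $t$, the cuts $a(t)-1$ and $b(t)$ are live at time $t$.}
\end{equation}

A live cut has size at least $2$. By Lemma~\ref{lem:count}, a separating interval is
therefore divided $n-1$ rounds later. This doubling corresponds to the amortized midpoint
algorithm. However, an interval can need all $n-1$ rounds only if it starts with a tight cut.
The next lemma shows that if both parts of a newly divided interval have tight cuts, then the
stretch between these cuts was already separating one round earlier.

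\begin{lem}\label{lem:fork}
Let $i\le e<a\le b\le f<j$ and $t<T$, and let $p\ne q$ be processes. Suppose that
\begin{enumerate}
\item $S_{[i,a-1]}=\{p\}$ and $S_{[b+1,j]}=\{q\}$, both at time $t$ and at time $t+1$;
\item $[i,a]$ and $[b,j]$ are separating at time $t+1$;
\item at time $t+1$, $e$ is a tight cut of $[i,b]$ and $f$ is a tight cut of $[a,j]$.
\end{enumerate}
Then $M=[e+1,f]$ is separating at time $t$.
\end{lem}

\begin{proof}
Let $X=S_{[i,e]}(t+1)$ and $Y=S_{[f+1,j]}(t+1)$. By tightness,
$S_{[e+1,b]}(t+1)=[n]\setminus X$ and $S_{[a,f]}(t+1)=[n]\setminus Y$. Therefore
\begin{equation}\label{eq:M}
S_M(t+1)=[n]\setminus(X\cup Y).
\end{equation}
The first two assumptions give $p\notin S_a(t+1)$ and $q\notin S_b(t+1)$. Hence $p\in Y$ and
$q\in X$. Moreover,
\[
X\cap S_M(t)\subseteq S_{[i,f]}(t)\subseteq\{p\}
\qquad\text{and}\qquad
Y\cap S_M(t)\subseteq S_{[e+1,j]}(t)\subseteq\{q\}.
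\]
Since $p\in Y$ and $p\ne q$, the second inclusion shows that $p\notin S_M(t)$. Likewise
$q\notin S_M(t)$. So $S_M(t)$ meets neither $X$ nor $Y$, and \eqref{eq:M} yields
$S_M(t)=S_M(t+1)$.

As $e\le a-1\le f$, Lemma~\ref{lem:closed} shows that $S_M(t)$ is closed in $G_{a-1}(t+1)$.
The same lemma, applied to $[i,a-1]$, shows that $\{p\}$ is closed in this graph. The two
sets are disjoint and the graph is rooted, so $S_M(t)=\emptyset$.
\end{proof}

\subsection{The length of a chain}

Informally, one of the two parts of a divided interval is always a round ahead of schedule.
This is the origin of the recurrence~\eqref{eq:F}.

\begin{prop}\label{prop:chain}
An interval that is separating at time $t$ has length at least $F_{T-t}$.
\end{prop}

\begin{proof}
Write $g(t)=F_{T-t}$ for integers $t\le T$. Then $g$ is nonincreasing, $g(t)=1$ for
$t\ge T-N$, and $g(t)=g(t+N)+g(t+N+1)$ for $t<T-N$. In particular,
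\begin{equation}\label{eq:double}
2g(t+N)\ge g(t)\qquad\text{whenever }t+N\le T .
\end{equation}
We prove the following statements for all intervals $J=[i,j]$ that are separating at time
$t$.
\begin{description}
\item[$(A_t)$] $|J|\ge g(t)$.
\item[$(B_t)$] Suppose that $t<T$, that $J$ is divided at time $t+1$, and that
$|J|<g(t)+g(t+1)$. Then $J$ has a cut $e$ that is live and of size at least $3$ at time $t$,
such that $[i,e+1]$ and $[e,j]$ are separating at time $t+1$.
\item[$(C_t)$] Suppose that $|J|<g(t-1)$. Then $t+N\le T$, and $J$ has cuts $e$ and $f$,
possibly equal, that are tight at time $t$, such that $[i,e+1]$ and $[f,j]$ are separating at
time $t+N$.
\end{description}
We use downward induction on $t$, and for each $t$ we prove the statements in this order.

\medskip\noindent\emph{Proof of $(A_t)$.}
If $t\ge T-N$, then $g(t)=1\le|J|$. Otherwise, by Lemma~\ref{lem:count}, no cut of $J$ is
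live at time $t+N+1$, so $J$ is divided at that time by~\eqref{eq:live}. By the same lemma,
each cut that is live at time $t+N$ has size $2$ at that time. So $(B_{t+N})$ forces
$|J|\ge g(t+N)+g(t+N+1)=g(t)$.

\medskip\noindent\emph{Proof of $(B_t)$.}
Let $a=a(t+1)$ and $b=b(t+1)$, so that $i<a\le b<j$. By $(A_{t+1})$, the intervals $[i,a]$
and $[b,j]$ have length at least $g(t+1)$. The assumption on $|J|$ then gives
\begin{equation}\label{eq:short}
|[a,j]|<g(t)\qquad\text{and}\qquad|[i,b]|<g(t).
\end{equation}
By $(A_t)$, neither $[a,j]$ nor $[i,b]$ is separating at time $t$. By the choice of $a$ and
$b$, neither $[i,a-1]$ nor $[b+1,j]$ is separating at time $t+1$, nor therefore at time $t$.
So the cuts $a-1$ and $b$ of $J$ are live at time $t$. If $e$ is either of them, then
$[i,e+1]\supseteq[i,a]$ and $[e,j]\supseteq[b,j]$ are separating at time $t+1$. It remains to
rule out that both cuts have size $2$ at time $t$.

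Suppose they do. Then $S_{[i,a-1]}(t)=\{p\}$ and $S_{[b+1,j]}(t)=\{q\}$ for some processes
$p$ and $q$. These sets are still nonempty at time $t+1$, so they are unchanged. The set
$S_{[a,j]}(t)$ is nonempty and contained in $\{q\}$, and it avoids $p$ because $J$ is
separating at time $t$. Hence $p\ne q$.

The intervals $[i,b]$ and $[a,j]$ are separating at time $t+1$, and by~\eqref{eq:short} we
may apply $(C_{t+1})$ to both. We obtain $t+1+N\le T$, a cut $e$ of $[i,b]$, and a cut $f$ of
$[a,j]$. Both cuts are tight at time $t+1$, and $[i,e+1]$ and $[f,j]$ are separating at time
$t+1+N$. Tight cuts are live, so $e<a$ and $f\ge b$. By Lemma~\ref{lem:fork}, $[e+1,f]$ is
separating at time $t$. Now $(A_t)$, $(A_{t+1+N})$, and~\eqref{eq:double} give
\[
|J|=|[i,e+1]|+|[e+1,f]|+|[f,j]|\ \ge\ g(t)+2g(t+1+N)\ \ge\ g(t)+g(t+1),
\]
a contradiction.

\medskip\noindent\emph{Proof of $(C_t)$.}
Since $g(t-1)>|J|\ge1$, we have $t+N\le T$ and $g(t-1)=g(t+N-1)+g(t+N)$.

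If $J$ is not divided at time $t+N$, take $e=a(t+N)-1$ and $f=b(t+N)$. These cuts are live
at time $t+N$ by~\eqref{eq:live}, and hence tight at time $t$ by Lemma~\ref{lem:count}. The
intervals $[i,e+1]$ and $[f,j]$ are separating at time $t+N$ by definition.

If $J$ is divided at time $t+N$, apply $(B_{t+N-1})$, which is available since $N\ge1$. It
gives a cut $e$ that is live and of size at least $3$ at time $t+N-1$, with $[i,e+1]$ and
$[e,j]$ separating at time $t+N$. As $3+(N-1)=n$, Lemma~\ref{lem:count} shows that $e$ is
tight at time $t$. We take $f=e$.
\end{proof}

\subsection{The algorithm}

Consider all executions of $T$ rounds with rooted graphs and initial values in $\{0,1\}$.
Let $\Gamma$ be the finite graph whose nodes are the views at time $T$ in these executions,
two views being adjacent if they occur in a common execution. Let $V_0$ be the set of views
that occur in an execution with all initial values $0$, and define $V_1$ likewise. Put
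\[
\beta(v)=\min\big\{1,\ \operatorname{dist}_\Gamma(v,V_0)/F_T\big\}.
\]
The function $\beta$ depends only on $n$ and $T$. If $v$ is a view with real initial values
and $\theta\in[0,1]$, let $v^\theta$ be obtained from $v$ by replacing each initial value by
$1$ if it exceeds $\theta$, and by $0$ otherwise.

In the algorithm, each process forwards its view for $T$ rounds. With final view $v$, it
decides
\begin{equation}\label{eq:decide}
\int_0^1\beta(v^\theta)\,d\theta .
\end{equation}
The integrand is a step function with at most $n$ jumps, so this is a finite sum.

\begin{thm}\label{thm:upper}
Consider a coordinated network model with $n\ge3$ processes that have identifiers and know
$n$. The decisions~\eqref{eq:decide} satisfy Validity and differ by at most
$\delta(x(0))/F_T$. In particular, $\eps$-consensus is achieved in
\[
\min\Big\{T:F_T\ge\frac1\eps\Big\}\ \le\
\Big\lceil\log_{\lambda_n}\frac1\eps\Big\rceil+n-2
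\]
rounds, where $\lambda_n>1$ is the root of $\lambda^{n-1}=\lambda+1$. Moreover,
$1/\log_2\lambda_n<n-\frac32$.
\end{thm}

\begin{proof}
Let $v_1,\dots,v_m$ be a path in $\Gamma$ from $V_0$ to $V_1$. Choose an execution $E_0$ with
all initial values $0$ that contains $v_1$, and an execution $E_m$ with all initial values
$1$ that contains $v_m$. For $1\le j<m$, choose an execution $E_j$ that contains $v_j$ and
$v_{j+1}$. The owner of $v_j$ belongs to $S_j(T)$, so this is a chain. No process has the
same initial value in $E_0$ and $E_m$, so $[1,m]$ is separating at time $0$. By
Proposition~\ref{prop:chain}, $m-1\ge F_T$. Hence $\beta=1$ on $V_1$. Clearly $\beta=0$ on
$V_0$, and $\beta$ differs by at most $1/F_T$ on adjacent views.

Now take an execution whose least and greatest initial values are $x^-$ and $x^+$. For every
process, the integrand in~\eqref{eq:decide} equals $1$ for $\theta<x^-$ and $0$ for
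$\theta\ge x^+$, and it lies in $[0,1]$ in between. This proves Validity. For each $\theta$,
the thresholded views of all processes occur in one execution, so their integrands differ by
at most $1/F_T$. The decisions thus differ by at most $(x^+-x^-)/F_T$.

Induction on~\eqref{eq:F} gives $F_T\ge\lambda_n^{T-N}$, and the bound on the number of
rounds follows. Finally, $\lambda_n^{\,n-3/2}=\lambda_n^{1/2}+\lambda_n^{-1/2}>2$.
\end{proof}

Since $F_s\ge2F_{s-(n-1)}$, we have $F_{k(n-1)}\ge2^k$. So the decision time in
Theorem~\ref{thm:upper} never exceeds the $(n-1)\lceil\log_2\frac1\eps\rceil$ rounds of the
amortized midpoint algorithm.

The theorem also applies to \emph{asymptotic consensus}, where the values must converge to a
common limit in the initial hull. There the best known contraction rate was
$2^{-1/(n-1)}$~\cite{CFN16,FNS21}.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:upper}, asymptotic consensus can be solved with
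$\limsup_{t}\delta(x(t))^{1/t}\le1/\lambda_n$ in every execution.
\end{cor}

\begin{proof}
Run the algorithm with $T=1,2,3,\dots$ in succession, each time on the previous outputs. The
hulls are nested. By time $t$, there are $O(\sqrt t)$ completed runs, and they cover all but
$O(\sqrt t)$ rounds. Hence $\delta(x(t))\le\lambda_n^{-t+O(n\sqrt t)}$.
\end{proof}

\section{A lower bound for general algorithms}\label{sec:lower}

The bound of $n-2$ rounds per bit comes from chains whose length doubles every $N$ rounds. In
each period, the difference between two executions spreads until only one process is unaware
of it. We let it stop when two processes are still unaware. This costs the adversary one
round, but it can then move the root between these two processes and gain a round again and
again.

Let $\mu_3=\sqrt3$. For $n\ge4$, let $\mu_n$ be the unique solution $\mu>1$ of
\begin{equation}\label{eq:mu}
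1=2\mu^{-2N}+\mu^{-2N-1}+2\mu^{-3N}.
\end{equation}
Define $c_n$ by $1/\log_2\mu_n=n-2+c_n$.

\begin{lem}\label{lem:c}
We have $c_n>0$ for all $n\ge3$, and $c_n\to\frac19$ as $n\to\infty$.
\end{lem}

\begin{proof}
For $n=3$ this is the inequality $\sqrt3<2$. For $n\ge4$, write $\mu=\mu_n$ and $c=c_n$.
Then $\mu^{-N}=\mu^c/2$, and~\eqref{eq:mu} becomes $4=2\mu^{2c}+\mu^{2c-1}+\mu^{3c}$. As
$\mu>1$, this forces $0<c<\frac12$. Hence $\ln\mu=\Theta(1/n)$, and expanding the powers
gives $0=(9c-1)\ln\mu+O(\ln^2\mu)$.
\end{proof}

\begin{thm}\label{thm:lower}
In the model of all rooted graphs on $n\ge3$ processes, every deterministic algorithm needs
at least $(n-2+c_n)\log_2\frac1{6\eps}$ rounds to achieve $\eps$-consensus.
\end{thm}

\begin{proof}
We build a chain round by round. A \emph{piece} $p\,\langle K_1,\dots,K_m\rangle\,q$ consists
of executions $E_0,\dots,E_m$ of equal duration, two \emph{end processes} $p$ and $q$, and
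\emph{labels} $K_j\subsetneq[n]$. We require that each process outside $K_j$ has the same
current view in $E_{j-1}$ and $E_j$. A label may be enlarged, and an execution may be
duplicated, with the label $\emptyset$ between the copies.

When we add a round to all executions of a piece, $K_j$ may be replaced by $K'_j$ provided
that each process outside $K'_j$ hears the same processes in $E_{j-1}$ and $E_j$, none of
them in $K_j$. We always make $p$ deaf in the first execution and $q$ deaf in the last.
Consequently, a piece can be broken at a label $[n]\setminus\{x\}$ into two pieces with the
common end process $x$. These can be extended independently, since $x$ stays deaf in the two
executions at the break and never tells them apart.

For $c,w\in A\subseteq[n]$, let $H(c,A,w)$ be the graph in which, self-loops aside, the
processes in $A$ hear only $c$ and all others hear only $w$. Process $c$ is deaf in this
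graph and is its root. Let $K$ be a label, let $w\notin K$, and suppose that $A=K\cup\{w\}$
contains $c$ and $c'$. A \emph{growth step with roots $c,c'$ that adds $w$} applies
$H(c,A,w)$ to the execution on the left of the label and $H(c',A,w)$ to the one on its right.
Afterwards $A$ is a valid label.

\medskip\noindent\emph{The case $n\ge4$.}
We use three types of pieces. Below, $C=[n]\setminus\{x,y\}$ for two distinct processes $x$
and $y$, and $\bar x=[n]\setminus\{x\}$.
\[
\mathsf U:\ p\,\langle\,\rangle\,q\ \ (p\ne q),\qquad
\mathsf V:\ p\,\langle C\rangle\,q\ \ (p,q\in C),\qquad
\mathsf W:\ x\,\langle\{x\},C,\{x\}\rangle\,x .
\]
In type $\mathsf V$ we allow $p=q$. Each type has a \emph{move}.

\smallskip\noindent
\emph{Type $\mathsf U$ becomes $\mathsf V$ in $N-1$ rounds.}
Duplicate the execution and enlarge the label to $\{p\}$. Perform $N-1\ge1$ growth steps with
roots $p,q$, adding $q$ first. The final label has $n-2$ elements and contains $p$ and $q$.

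\smallskip\noindent
\emph{Type $\mathsf V$ becomes $\mathsf{U,W,U}$ in $N+1$ rounds.}
We describe the left of the label $C$. The right is its mirror image, with $q$ in place of
$p$. Make three copies $E,E',E''$ of the left execution. In the first round, all processes
outside $\{p,x\}$ hear only $x$ and themselves, and
\begin{itemize}
\item in $E$, process $p$ is deaf and $x$ hears $p$;
\item in $E'$, processes $p$ and $x$ hear each other;
\item in $E''$, process $x$ is deaf and $p$ hears $x$.
\end{itemize}
There are no other links apart from self-loops. These graphs are rooted, and the two new
labels become $\{p\}$ and $\{x\}$. The label $C$ stays valid, because on both sides of it $x$
is deaf and $y$ hears only $x$ and itself.

Next, perform $N$ growth steps with roots $p,y$ on the label between $E$ and $E'$, adding $y$
first and never adding $x$. When such a step applies $H(y,A,w)$ to $E'$, apply
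$H(y,A\cup\{x\},w)$ to $E''$. These two graphs differ only in what $x$ hears, and no other
process hears $x$. So the label $\{x\}$ stays valid. So does $C$, because on both sides of it
$y$ is deaf and $x$ hears only $y$ and itself. We arrive at
$p\,\langle\bar x,\{x\},C,\{x\},\bar x\rangle\,q$, and we break this piece at the two labels
$\bar x$.

\smallskip\noindent
\emph{Type $\mathsf W$ becomes $\mathsf{U,V,U}$ in $N$ rounds.}
Choose $v\in C$. Perform $N$ growth steps on the left label $\{x\}$ with roots $x,y$, and
simultaneously on the right label $\{x\}$ with roots $y,x$. Add $y$ first and never add $v$.
On both sides of $C$, process $y$ is deaf and $x$ hears only $y$ and itself, so $C$ stays
valid. We arrive at $x\,\langle\bar v,C,\bar v\rangle\,x$, and we break this piece at the two
labels $\bar v$.

\smallskip
Start at time $0$ with one piece of type $\mathsf U$, and let every piece begin its move as
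soon as it is created. With $\mu=\mu_n$, set
\[
\omega_{\mathsf U}=1,\qquad\omega_{\mathsf V}=\mu^{N-1},\qquad
\omega_{\mathsf W}=2\mu^{-N}+\mu^{-1}.
\]
All three numbers are at least $1$, since $\mu^N<2$ by Lemma~\ref{lem:c}. Using~\eqref{eq:mu}
for the second identity, we have
\[
\mu^{N-1}\omega_{\mathsf U}=\omega_{\mathsf V},\qquad
\mu^{N+1}\omega_{\mathsf V}=2\omega_{\mathsf U}+\omega_{\mathsf W},\qquad
\mu^{N}\omega_{\mathsf W}=2\omega_{\mathsf U}+\omega_{\mathsf V}.
\]
Give a piece of type $\mathsf X$ created at time $t$ the mass $\omega_{\mathsf X}\mu^{-t}$.
The moves preserve the total mass, which is $1$. At time $T$ there are therefore at most
$\mu^T$ pieces, including those in the middle of a move, and each has at most six executions.

\medskip\noindent\emph{The case $n=3$.}
Here $p\,\langle\,\rangle\,q$ becomes three pieces of type $\mathsf U$ in two rounds. Make
three copies $E,E',E''$ and use the first round of the move for $\mathsf V$, with $q$ in the
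role of $x$. The labels are then $\{p\}$ and $\{q\}$. Let $w$ be the third process. In the
second round, apply $H(p,\{p,w\},w)$, $H(w,\{w\},w)$, and $H(q,\{q,w\},w)$ to $E$, $E'$, and
$E''$, respectively. This yields $p\,\langle\bar q,\bar p\rangle\,q$, which we break at both
labels. At time $T$ there are at most $3\mu_3^T$ executions.

\medskip\noindent\emph{Conclusion.}
Let the initial piece have end processes $p,q$ with $x_p(0)=0$ and $x_q(0)=1$. In both cases
we obtain a chain of at most $6\mu_n^T$ executions of $T$ rounds. Suppose an algorithm
achieves $\eps$-consensus in $T$ rounds. In the first execution $p$ is always deaf, so it
cannot exclude that all initial values are $0$, and it decides $0$. Likewise $q$ decides $1$
in the last execution. Consecutive executions have a decision in common, and the decisions
within one execution differ by at most $\eps$. Hence $1\le6\mu_n^T\eps$.
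\end{proof}

\section{Time complexity of averaging algorithms}

The algorithm of Section~\ref{sec:upper} and the amortized midpoint algorithm both relay old
information, for a number of rounds determined by $n$. We now show that near-linear time
requires neither relaying nor knowledge of $n$. Throughout, $u$ and $v$ denote the least and
the greatest value that a process receives in the current round.

\subsection{A rule that does not depend on the number of processes}

Suppose that all processes move as close as they can to a common point $m$. In a $K$-nonsplit
model, all values then lie on one side of $m$ after $K$ rounds. The round number supplies
common points, in the form of a grid that is shifted and refined over time. The right speed
of refinement depends on $K$. We therefore keep one grid for each guess $2^i$ of $K$, and let
a process select a guess from the spread $v-u$ that it observes.

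For $i\ge0$ and a round $k\ge1$, define
\[
\ell_i(k)=\Big\lfloor\frac{k-1}{6\cdot2^i}\Big\rfloor,\qquad
h_i(k)=\Big\lfloor\frac{k-1}{2^i}\Big\rfloor\bmod6,\qquad
r_i(k)=2^{\,i+3-\ell_i(k)},
\]
and let $\Lambda_i(k)=r_i(k)\cdot\big(2\mathbb Z+h_i(k)/3\big)$. For fixed $k$, the numbers
$r_i(k)$ increase to infinity with $i$.

In round $k$ of the \emph{grid algorithm}, a process selects the least $i$ with
$v-u\le r_i(k)$. Among the points of $[u,v]$ nearest to $\Lambda_i(k)$, it takes the least
one, $\xi$. Its new value is $(1-2^{-k})\,\xi+2^{-k}\bar z$, where $\bar z$ is the mean of
the received values. The second term serves only to make all weights positive.

\begin{thm}\label{thm:clock}
In every $K$-nonsplit network model, the grid algorithm satisfies $\delta(x(k))\le\eps$ for
all
\[
k\ge12K\Big(\lceil\log_2K\rceil+\Big\lceil\log_2\frac1\eps\Big\rceil+3\Big).
\]
In particular, in every coordinated model with $n$ processes, it reaches precision $\eps$ in
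$O(n\log\frac n\eps)$ rounds.
\end{thm}

\begin{proof}
Let $I=\lceil\log_2K\rceil$. \emph{Phase} $\ell$ consists of the $6\cdot2^I$ rounds $k$ with
$\ell_I(k)=\ell$. We show that for $\ell\ge I+3$, the hull at the start of phase $\ell$ has
length at most $r=2^{I+3-\ell}$. Since $2^I\le2K$, this proves the theorem. The claim holds
for $\ell=I+3$. Assume it for some $\ell\ge I+3$.

Put $\eta=2^{-I-4}r$, so that $K\eta\le r/16$. Let $k$ be a round of phase $\ell$. Every
process selects an index $i\le I$ in this round. If $i<I$, then $\ell_i(k)\ge2\ell$, and so
\begin{equation}\label{eq:small}
v-u\le r_i(k)\le2^{I+2-2\ell}=2^{-1-\ell}r\le\eta .
\end{equation}
Also $k\ge I+4$, so the new value is always within $2^{-k}r\le\eta$ of $\xi$.

Suppose that the hull $[y^-,y^+]$ at the end of the phase is longer than $r/2$. Then the open
interval $(y^-+r/16,\ y^+-r/16)$ is longer than $r/3$, and it contains a multiple $m$ of
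$r/3$. During one of the six blocks of $2^I$ rounds that form the phase, $m$ belongs to
$\Lambda_I(k)$. In this block the hull contains $m$ and has length at most $r$, while the
grid has spacing $2r$. So for a process that selects $I$, the point $\xi$ is the point of
$[u,v]$ nearest to $m$. It lies between $m$ and any received value. Together
with~\eqref{eq:small}, this shows that whenever a process $p$ receives a value $z$ in a round
$k$ of the block,
\begin{equation}\label{eq:step}
\min(z,m)-\eta\le x_p(k)\le\max(z,m)+\eta .
\end{equation}

Take processes holding the greatest and the least value after the first $K$ rounds of the
block. Some process has a path to both during these rounds. Let $z$ be its value at the start
of the block, and apply~\eqref{eq:step} along the paths. If $z\le m$, the greatest value is
at most $m+K\eta<y^+$. If $z\ge m$, the least value is at least $m-K\eta>y^-$. Either
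conclusion contradicts the nesting of the hulls.
\end{proof}

\subsection{A rule that does not depend on the round number}

Without a round number, a rule can still favor the greatest value at some scales and the
least value at others. If these scales are far enough apart, both a rise and a fall survive
along a path of length $K$.

\begin{thm}\label{thm:noclock}
For each $K\ge1$ there is an averaging algorithm whose new value is a fixed continuous
function of $u$ and $v$, with the following property. In every $K$-nonsplit model with $n$
processes, it has parameter $\frac1{n(2K+1)}$ and satisfies $\delta(x(k))\le\eps$ for all
$k\ge K\lceil16K^2\ln\frac1\eps\rceil$. The choice $K=n-1$ covers all coordinated models with
$n$ processes.
\end{thm}

\begin{proof}
Let $B=2K$. For $d\ge0$, let $\varphi(d)$ be the measure of
$[0,d]\cap\bigcup_{j\in\mathbb Z}[B^{2j},B^{2j+1}]$, and let $\psi(d)=d-\varphi(d)$. The new
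value is
\[
u+\varphi(v-u)=v-\psi(v-u).
\]
Both $\varphi$ and $\psi$ are nondecreasing, so the new value is nondecreasing in $u$ and in
$v$.

The ratio $\varphi(d)/d$ is smallest at even powers of $B$, and $\psi(d)/d$ is smallest at
odd powers. Both minima equal $\vartheta=1/(B+1)$. The new value can thus be written as
$\vartheta\bar z+(1-\vartheta)\xi$, where $\bar z$ is the mean of the received values and
$\xi\in[u,v]$. This gives the parameter.

Consider $K$ consecutive rounds, starting with a hull $[y^-,y^+]$ of length $D>0$. Take
processes holding the least and the greatest value after these rounds. Let $z$ be the
starting value of a process that has a path to both.

Suppose that $z\ge y^-+D/2$. Let $s$ be the greatest odd power of $B$ with $s\le D/2$, so
that $s>D/(2B^2)$. For $0\le d\le s$ we have $\varphi(d)\ge d-s/B$. By monotonicity, a
process that receives a value of at least $y^-+d$ adopts a value of at least $y^-+d-s/B$.
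Following the path, we find that the least value after the $K$ rounds is at least
$y^-+s-Ks/B=y^-+s/2$. The case $z\le y^+-D/2$ is symmetric, with $\psi$ and even powers of
$B$.

In both cases the hull loses at least $D/(4B^2)=D/(16K^2)$. The bound follows from
$1-a\le e^{-a}$.
\end{proof}

\section{Averaging algorithms in partially synchronous systems}

In a \emph{$\Delta$-bounded execution}, the value of a neighbor $q$ that a process uses in
round $k$ may be any of $x_q(k-\Delta),\dots,x_q(k-1)$, where $x_q(s)=x_q(0)$ for $s<0$. Its
own value is always current.

We use the following reduction from~\cite[Section~6]{CFN15}. Such an execution is a
synchronous execution of $n\Delta$ virtual processes, which hold the values $x_p(k-d)$ for
$0\le d<\Delta$. Those with $d>0$ have no self-loop; they receive a single value and copy it.
If the original graphs are rooted, then the virtual system is $n\Delta$-nonsplit.

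\begin{cor}\label{cor:delay}
In $\Delta$-bounded executions of a coordinated model with $n$ processes, the bounds on $k$
in Theorems~\ref{thm:clock} and~\ref{thm:noclock} hold with $K=n\Delta$. In particular, the
grid algorithm, whose rule depends on neither $n$ nor $\Delta$, reaches precision $\eps$ in
$O(n\Delta\log\frac{n\Delta}\eps)$ rounds.
\end{cor}

\begin{proof}
Under either rule, a process that receives a single value copies it. So all virtual processes
follow the rule. The two convergence proofs do not use self-loops, and hence they apply to
the virtual system.
\end{proof}

\section{Conclusion and Future Work}

For every $n\ge3$, the optimal number of rounds per bit for deterministic approximate
consensus in the model of all rooted graphs lies strictly between $n-2$ and $n-\frac32$. In
particular, the amortized midpoint algorithm is not optimal among general algorithms.
Averaging algorithms with access to the round number come within a constant factor of the
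optimum for $\eps\le1/n$.

The exact number of rounds per bit remains open, even for $n=3$, and we do not claim that
either of our bounds is tight. Our proof of the upper bound relies on identifiers, and we do
not know whether anonymous processes can do better than $n-1$ rounds per bit. It would also
be of interest to attain the rate $\lambda_n$ with short messages and little local
computation, and to find the best time for averaging rules that ignore the round number.

\end{document}
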